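# THE APPROXIMATION RATIO OF THE IMPLICIT GRADIENT METHOD FOR BUDGETED TOLL SETTING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how good the tolls computed by the implicit gradient (**IG**) method are, for the budgeted toll setting problem on which Tsaknakis, Khanduri and Hong tested it. On every network with $m$ edges, **IG** started from uniform tolls attains an $\Omega(1/\sqrt m)$ fraction of the optimal cost increase, up to an additive term proportional to the lower-level regularization. No constraint qualification, strict complementarity or smoothness assumption is needed. The order is tight, with or without capacities, however small the regularization. The guarantee cannot be deduced from stationarity: a local minimizer can lose a factor $\Theta(m)$ without capacities, and an unbounded factor with them. On uncapacitated series-parallel networks, the worst-case loss at a stationary point is exactly 2.

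**Index Terms**– constrained bilevel optimization, implicit gradient, toll setting, approximation ratio

## 1. INTRODUCTION

Implicit gradient methods solve a bilevel problem by differentiating the solution of the *lower-level (LL)* problem with respect to the *upper-level (UL)* variable. When the LL problem is a linear program, it is commonly regularized first. Tsaknakis, Khanduri and Hong [1] take this route for the following toll setting problem:

$$\min_{x\in X}\ \big\{F(x):=-(w+x)^Ty^*(x)\big\},\tag{1a}$$

$$y^*(x)=\arg\min_{y\in P}\Big\{(w+x)^Ty+\frac\gamma2\|y\|^2\Big\}.\tag{1b}$$

Here $P\ne\emptyset$ is the polytope of $s$–$t$ flows $0\le y\le b$ of value $d>0$ in a directed network with $m$ edges. The edge costs are $w\ge0$, the regularization parameter is $\gamma>0$, and $X=\{x\ge0:\mathbf 1^Tx=c\}$ is the set of allocations of a toll budget $c>0$.

The experiments of [1] score tolls by the resulting increase in the *unregularized* minimum cost. Up to normalization, this score is the *gain*

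$$G(x):=C(x)-C(0),\qquad C(x):=\min_{y\in P}(w+x)^Ty.$$

In those experiments **IG** outperforms three simple allocations, among them the uniform one, $u:=(c/m)\mathbf 1$. Our question is: *what fraction of the best possible gain $G^*:=\max_XG$ does the method secure?*

Set $D:=\max_{y\in P}\|y\|$ and $\eta:=\gamma D^2$. Let $J:=-F$, and let $W(x)$ be the optimal value of (1b). Then

$$C\le J\le W\le C+\eta.\tag{2}$$

Thus $J$ converges uniformly to the concave function $C$ as $\gamma\to0$, and one might expect the fraction to tend to one. We show that its worst case is of order $1/\sqrt m$.

**Prior Works.** The analysis in [1] bounds the gradient norm, assuming that $F$ is smooth and that LICQ and strict complementarity hold at every $x$. Such global regularity forces the active set to be constant [2]. Later methods allow it to change and reach stationary or Goldstein stationary points at polynomial rates [3, 4]. Solla and Royset [5] combine vanishing regularization with gradient sampling, and prove stationarity of cluster points under local conditions. These are stationarity guarantees, and they give no approximation ratio for **IG**.

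The closest phenomenon appears in game theory. Milec et al. [6] observe that the payoff against a quantal (entropy-regularized) opponent in a zero-sum game can have several local maxima, and they evaluate gradient ascent empirically. Approximation algorithms for network pricing [7] concern toll revenue, which is a different objective.

Maximizing $G$ itself is a linear program, studied for shortest paths by Fulkerson and Harding [8]. Our results therefore concern the method rather than the complexity of that problem. To our knowledge, neither an upper nor a lower bound on its approximation ratio was known.

**Contributions.** Up to additive terms of order $\eta$, we determine the worst-case ratio $G^*/G(x)$ in the following situations.

- For the best iterate of **IG** started at $u$, the ratio is $\Theta(\sqrt m)$, both with and without capacities (Theorems 1 and 3). For $u$ itself it is $\Theta(m)$.
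- For an arbitrary stationary point, the ratio is exactly $2$ on uncapacitated series-parallel networks, $\Theta(m)$ on uncapacitated acyclic networks, and unbounded on a fixed capacitated graph (Theorems 2 and 4).

The $\sqrt m$ guarantee is thus a property of the trajectory. Near $u$, a poor gain forces the flow to be concentrated on few edges. For such a flow, the implicit term cannot cancel the ascent direction.

### 1.1. Motivating Applications

**Toll Setting.** The function $G$ is concave and nondecreasing on $\mathbb R^m_+$, and $G(0)=0$. Since $u\ge x/m$ for every $x\in X$, we have $G(u)\ge G^*/m$. The instance of Theorem 3(a) shows that this order is tight. Theorem 1 therefore gives a worst-case counterpart to the advantage over uniform tolls observed in [1].

**Continuous Interdiction.** Theorem 1 uses only that $P$ is a polytope in $\mathbb R^m_+$. It applies equally to spending a budget to raise the cost of a minimum spanning tree [9] or of an optimal assignment.

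## 2. THE ALGORITHM AND ITS GUARANTEES

### 2.1. Implicit Gradient

Fix $x$, and write $z=w+x$ and $y=y^*(x)$. By optimality, $y$ belongs to the face

$$\Phi(x):=\arg\min_{y'\in P}(z+\gamma y)^Ty'.$$

Call a face $\Phi$ of $P$ *admissible* at $x$ if $y\in\Phi\subseteq\Phi(x)$. The smallest face containing $y$, which is the face defined by the active constraints, is always admissible. Let $\Pi_\Phi$ be the orthogonal projector onto the direction space of $\Phi$, and let $a_\Phi$ be the least-norm point of its affine hull.

**Lemma 1** (Implicit gradient)**.** *If $\Phi$ is admissible at $x$, then $J$ agrees at $x$ with the concave quadratic $J_\Phi(x):=z^Ta_\Phi-\|\Pi_\Phi z\|^2/\gamma$, and*

$$\nabla J_\Phi(x)=y-\Pi_\Phi z/\gamma=y+\Pi_\Phi y=2y-a_\Phi.\tag{3}$$

*The Clarke subdifferential of $J$ at $x$ lies in the convex hull $\mathcal Q(x)$ of these vectors.*

*Proof.* A face containing $y$ is admissible exactly when $\Pi_\Phi(z+\gamma y)=0$. In that case $y=a_\Phi+\Pi_\Phi y=a_\Phi-\Pi_\Phi z/\gamma$, which gives $J(x)=J_\Phi(x)$ and (3).

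The map $y^*(x)=\mathrm{proj}_P(-z/\gamma)$ is continuous, so each face is admissible on a closed set of tolls. Hence, near $x$, the function $J$ is a continuous selection of those $J_\Phi$ whose face is admissible at $x$. The Clarke subdifferential of a continuous selection of finitely many $C^1$ functions lies in the convex hull of their gradients [10]. □

For the smallest face, $y-\Pi_\Phi z/\gamma$ is the value of $-\nabla F$ given by [1, Lemma 1], after redundant constraints are deleted.

We call $x\in X$ *$\varepsilon$-stationary* if some $q\in\mathcal Q(x)$ satisfies

$$c\max_eq_e-x^Tq\le\varepsilon,\tag{4}$$

and *stationary* if this holds with $\varepsilon=0$. By Lemma 1, every Clarke stationary point of (1a) is stationary.

**Lemma 2** (Bounds on the gain)**.** *For $x\in X$ we have $0\le G(x)\le\max_{y'\in P}x^Ty'$. Moreover, every $y'\in\Phi(x)$ satisfies*

$$x^Ty'\le G(x)+\eta,\tag{5}$$

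$$G^*\le G(x)+\eta+c\|y'\|_\infty-x^Ty'.\tag{6}$$

*Proof.* The gain is nonnegative because tolls and flows are. For the upper bound, evaluate the tolled cost of a flow attaining $C(0)$.

Now let $\bar y$ attain $C(x)$. Since $y'\in\Phi(x)$ and $y^Ty'\ge0$,

$$z^Ty'\le z^T\bar y+\gamma y^T(\bar y-y')\le C(x)+\eta.$$

Combining this with $C(0)\le w^Ty'$ gives (5). Combining it with $\max_XC\le w^Ty'+c\|y'\|_\infty$ gives (6). □

### 2.2. Approximation Analysis

The scheme of [1] is stated for an unconstrained UL variable and an arbitrary initial point. We enforce the budget by Euclidean projection and start at $x^0=u$. Iteration $r$ of **IG** is then:

1. Find $\hat y^r$ with $\|\hat y^r-y^*(x^r)\|\le\delta$, and a face $\Phi_r$ admissible at $x^r$.
2. Form $\hat q^r=\hat y^r-\Pi_{\Phi_r}(w+x^r)/\gamma$.
3. Set $x^{r+1}=\mathrm{proj}_X(x^r+\beta\hat q^r)$.

Step 1 asks for less than [1], which requires a feasible point with the correct active set. By *exact* **IG** we mean that $\delta=0$ and $\Phi_r$ is the smallest face containing $y^*(x^r)$.

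**Assumption 1.** *The step size satisfies $0<\beta\le3\gamma/4$.*

**Remark 1.** *Each $\nabla J_\Phi$ is Lipschitz with constant $L=2/\gamma$. For this $L$, Assumption 1 includes the whole range $1/L\le\beta\le3/(2L)$ of [1, Theorem 1].*

**Theorem 1** (Approximation guarantee of **IG**)**.** *Let $P\subset\mathbb R^m_+$ be any polytope, and suppose that $G^*>0$ and Assumption 1 holds. If $\delta\le G^*/(200c)$ and $T\ge c^2/(5\beta G^*\sqrt m)$, then*

$$\max_{0\le r\le T}G(x^r)\ \ge\ \frac{G^*}{20\sqrt m}-\gamma D^2.$$

*Proof.* Put $\sigma=G^*/c$ and $\rho=\|u\|=c/\sqrt m$. Suppose, for a contradiction, that

$$G(x^r)+\eta<\sigma\rho/20\qquad\text{for all }r\le T.\tag{7}$$

Lemma 2 gives $\sigma\le D$, so (7) implies $\gamma D<\rho/20$.

Since $J$ is nonsmooth, we measure progress by $W$. Its gradient is $y^*$, which is $(1/\gamma)$-Lipschitz [11]. In Steps 1–3, fix $r<T$ with $\|x^r-u\|\le0.4\rho$, and write $x=x^r$, $y=y^*(x)$ and $\Pi=\Pi_{\Phi_r}$.

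*Step 1: the flow is large and concentrated.* Since $\sigma\rho\le G^*$, inequalities (6) and (7) give $\|y\|\ge0.95\sigma$. By (5) and (7),

$$u^Ty\le x^Ty+0.4\rho\|y\|\le\big(\tfrac1{19}+0.4\big)\rho\|y\|.$$

Therefore

$$\mathbf 1^Ty\le0.453\sqrt m\,\|y\|.\tag{8}$$

*Step 2: the error-free step makes progress.* Let $q=y+\Pi y$. Define $p$ by $x^+:=\mathrm{proj}_X(x+\beta q)=x+\beta p$, and put $\nu=\|q-p\|$. Because $x\in X$, the projection inequality gives $(q-p)^Tp\ge0$. Hence

$$\|p\|^2+\nu^2\le\|q\|^2=\|y\|^2+3\|\Pi y\|^2.\tag{9}$$

In particular $\|p\|\le2\|y\|$ and $\beta\|p\|\le1.5\gamma D\le0.075\rho$. As $x^+-u$ is orthogonal to $u$,

$$\|x^+\|\le\sqrt{1+0.475^2}\,\rho\le1.11\rho.$$

Projection onto the simplex has the form $x^+=[x+\beta(q-\lambda\mathbf 1)]_+$ for a scalar $\lambda$. Thus $p\ge q-\lambda\mathbf 1$, with equality on the support of $x^+$. It follows that

$$c\lambda=(q-p)^Tx^+\le1.11\rho\nu,\qquad\text{that is,}\qquad\lambda\le1.11\nu/\sqrt m.$$

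Using $y\ge0$ and (8), we obtain

$$y^Tp\ge y^Tq-\lambda\mathbf 1^Ty\ge\|y\|^2+\|\Pi y\|^2-0.51\nu\|y\|.$$

Let $\psi(p):=y^Tp-\frac38\|p\|^2$. By (9),

$$\psi(p)\ge\tfrac58\|y\|^2-\tfrac18\|\Pi y\|^2+\tfrac38\nu^2-0.51\nu\|y\|\ge\big(\tfrac12-\tfrac23\cdot0.51^2\big)\|y\|^2\ge0.32\|y\|^2.$$

The second inequality uses $\|\Pi y\|\le\|y\|$ and minimizes over $\nu$.

*Step 3: the actual step makes progress.* Write $x^{r+1}=x+\beta\hat p$. By (3), $\|\hat q^r-q\|\le\delta$. Projection is nonexpansive, so $\|\hat p-p\|\le\delta\le\|y\|/190$ and $\|\hat p\|\le2.02\|y\|$. On the ball of radius $2.02\|y\|$ we have $\|\nabla\psi\|\le3\|y\|$, so $\psi(\hat p)\ge0.3\|y\|^2$. By smoothness of $W$ and Assumption 1,

$$W(x^{r+1})-W(x^r)\ge\beta\psi(\hat p)\ge0.3\beta\|y\|^2\ge\max\big\{0.27\beta\sigma^2,\ 0.14\sigma\|x^{r+1}-x^r\|\big\}.\tag{10}$$

*Step 4: summation.* Suppose first that $x^0,\dots,x^{T-1}$ all lie within $0.4\rho$ of $u$. Since $T\ge\rho/(5\beta\sigma)$, (10) gives $W(x^T)-W(u)\ge0.054\sigma\rho$. Otherwise, let $x^r$ be the first iterate outside that ball. Then (10) and the triangle inequality give $W(x^r)-W(u)\ge0.056\sigma\rho$.

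On the other hand, (2) and (7) give $W(x^r)-W(u)\le G(x^r)+\eta<0.05\sigma\rho$ for every $r\le T$. This is a contradiction in both cases. □

By (2), returning the iterate with the smallest value of $F$ loses at most a further $\eta$.

### 2.3. Stationary points of uncapacitated networks

We call a network *uncapacitated* if it is acyclic and $b_e>d$ for all $e$. Capacities are then never active, and each face of $P$ consists of all flows supported on some set of edges. A network is *series-parallel* if it is built from single $s\to t$ edges by series and parallel composition.

**Theorem 2** (Quality of stationary points)**.** *Let the network be uncapacitated.*

*(a) Every stationary $x$ satisfies $G(x)\ge G^*/m-\eta$.*

*(b) If the network is series-parallel, every $\varepsilon$-stationary $x$ satisfies $G(x)\ge(G^*-\varepsilon)/2-\eta$.*

*Proof.* Let $H$ be the union of the supports of the flows in $\Phi(x)$. Every edge of $H$ lies on an $s$–$t$ path in $H$, and sending $d$ units along any such path gives a flow in $\Phi(x)$. Let $\pi(v)$ be the largest total toll on an $s$–$v$ path in $H$. By (5),

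$$d\,\pi(t)\le G(x)+\eta.\tag{11}$$

Take $q$ as in (4). By (3), $q=2y-a$, where $a$ is a convex combination of points $a_\Phi$ of admissible faces. So $q$ is a signed flow of value $d$ supported on $H$, and $\theta:=\max_eq_e>0$.

(a) Some edge has $x_e\ge c/m$. Stationarity gives $q_e=\theta>0$, so $e\in H$ and $\pi(t)\ge c/m$. The claim follows from (11) and $G^*\le cd$.

(b) We use conformal decomposition [12]. A signed flow of value $d$ is a sum of flows along simple undirected $s$–$t$ paths and around undirected cycles, each agreeing with it in sign on every edge that it uses.

In a series-parallel network, every simple undirected $s$–$t$ path traverses all its edges forward. This classical fact [13] follows by induction on the construction. Hence the path part of the decomposition is a nonnegative flow of value $d$.

Apply this first to $a_\Phi$, which is the least-norm signed flow of value $d$ on the edges used by $\Phi$. Deleting a conformal cycle would reduce its norm, so it has no cycle part. Thus $a_\Phi\ge0$, and so $a\ge0$.

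Next decompose $q=y'+o$ into its path part $y'$ and its cycle part $o$. Then $y'\in\Phi(x)$ and $\|y'\|_\infty\le\theta$. Since $q\ge-a$, the negative parts satisfy $o^-\le q^-\le a$.

For $e=(v,v')\in H$, put $\kappa_e=\pi(v')-\pi(v)$, so that $\kappa_e\ge x_e\ge0$. Potential differences are orthogonal to circulations. Summing over $H$, we get

$$x^To\le\kappa^To^+=\kappa^To^-\le\kappa^Ta=d\,\pi(t)\le G(x)+\eta.$$

Finally, (6) and (4) give

$$G^*\le G(x)+\eta+c\theta-x^Ty'\le G(x)+\eta+\varepsilon+x^To\le2G(x)+2\eta+\varepsilon.\qquad\square$$

## 3. WORST-CASE INSTANCES

Throughout this section $d=1$ and $c>0$ is arbitrary. In each construction, $P$ and the lower bound on $G^*$ do not depend on $\gamma$. The losses therefore persist as $\eta\to0$.

Write $\Pi=\Pi_P$ and $a=a_P$. If $P$ contains a flow with $0<y<b$, then $\Pi$ projects onto the circulations. In that case $a$ is the *electrical flow*, the unique signed unit flow whose entries are potential differences.

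**Lemma 3** (Prescribing the LL solution)**.** *Let the network be acyclic, let $x\in X$, and let $y\in P$ satisfy $0<y<b$. For every $\gamma>0$ there are costs $w\ge0$ with the following properties.*

1. *Whenever $y':=y-\Pi(x'-x)/\gamma$ satisfies $0<y'<b$, we have $y^*(x')=y'$, and $P$ is the only admissible face at $x'$.*
2. *If $x$ is supported on edges where $q=2y-a$ is largest, then $x$ is a local minimizer of $F$ on $X$.*

*Proof.* Choose a node potential that increases by at least $c+\gamma\|y\|_\infty$ along every edge. Define $w$ so that $w+x+\gamma y$ is the vector of these increases. Then $w\ge0$ and $\Pi(w+x'+\gamma y')=0$, so $y'$ solves (1b) at $x'$. It lies in the relative interior of $P$, which proves the first claim.

Near $x$, therefore, $J$ equals the concave function $J_P$, whose gradient at $x$ is $q$. Under the hypothesis of the second claim, $q^T(x'-x)\le0$ for all $x'\in X$, and the claim follows. □

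### 3.1. The trajectory from uniform tolls

**Theorem 3** (Tightness of Theorem 1)**.** *Run exact* **IG** *with any step size satisfying Assumption 1.*

*(a) For every $k\ge6$ there is a capacitated series-parallel network with $m=k^2+1$ edges and fixed costs such that, for all $\gamma\le c$ and all $r$,*

$$G(x^r)\le4G^*/\sqrt m+\gamma/2.$$

*The iterates converge to a local minimizer of $F$. Also, $G(u)\le4G^*/m$.*

*(b) For every $k\ge10$ there is an uncapacitated network with $m=8000k^2+5$ edges such that, for each $\gamma\le c/(500m)$, some costs $w\ge0$ give*

$$G(x^r)\le540\,G^*/\sqrt m\qquad\text{for all }r.$$

*Proof of (a).* Join $s$ to $t$ by a direct edge of cost $1$ and capacity $2$. Add $k$ disjoint $s$–$t$ paths of $k$ edges, each edge having cost $1/k$ and capacity $3/(4k)$. Every feasible flow puts at least $1/4$ on the direct edge, so $G^*\ge c/4$. All routes have cost 1, so $G(x)$ is at most the toll $x_0$ on the direct edge. In particular, $G(u)\le c/m$.

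By symmetry, every iterate has a common toll $x_1$ on the other edges. Put $\xi=x_0-kx_1$. The budget constraint gives

$$x_0=\frac{c+k\xi}{k+1},\qquad x_1=\frac{c-\xi}{k(k+1)}.\tag{12}$$

The total flow $Y$ on the long paths minimizes $-\xi Y+\frac\gamma2\big((1-Y)^2+Y^2\big)$ over $[0,3/4]$. The gradient (3) has entry $1-Q$ on the direct edge and $Q/k$ elsewhere, where $Q$ is determined as follows.

- If $\xi\le-\gamma$, then $Y=0$. The flow is a vertex, so $Q=0$.
- If $-\gamma<\xi<\gamma/2$, then $Y=\frac12+\frac{\xi}{2\gamma}$. The electrical flow puts $1/2$ on the long paths, so $Q=2Y-\frac12=\frac12+\frac\xi\gamma$.

While the tolls stay positive, the projection subtracts the mean gradient entry $\lambda=(1+(k-1)Q)/m$. Hence

$$\xi^+=\xi+\beta\big(1-2Q+(k-1)\lambda\big)=\xi+\omega\gamma\Big(\frac k{k+1}-Q\Big),\qquad\omega:=\frac{\beta(k+1)^2}{\gamma m}.$$

For $k\ge6$ we have $0<\omega\le1$. Put $\xi^*=\gamma\big(\frac k{k+1}-\frac12\big)\in(0,\gamma/2)$. In the first case above, $\xi$ increases by a fixed amount smaller than $\gamma$. In the second, $\xi^+=\xi+\omega(\xi^*-\xi)$.

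Since $\xi^0<0$, the sequence $\xi^r$ increases to $\xi^*$. By (12) the tolls do stay positive, and

$$G(x^r)\le\frac c{k+1}+\frac\gamma2\le\frac{4G^*}{\sqrt m}+\frac\gamma2.$$

Near the limit, $J$ equals the concave function $J_P$. Its gradient at the limit is $\mathbf 1/(k+1)$, which is normal to $X$. So the limit is a local minimizer of $F$. □

*Proof of (b).* The network is a variant of the Braess graphs of [14]. Take a *spine* $s=v_0\to v_1\to\dots\to v_5=t$, with edges $e_1,\dots,e_5$. A *bundle* consists of $k$ disjoint paths of $\ell=2000k$ edges each. Add bundles $v_0\to v_2$ and $v_3\to v_5$ (type 1), and bundles $v_0\to v_4$ and $v_1\to v_5$ (type 2). Every $s$–$t$ path uses $e_1$, $e_3$ or $e_5$, so $G^*\ge c/3$.

*Step 1: coordinates.* Let $\chi$ be the unit flow on the spine. Let $h_i$ be the circulation equal to $1/k$ on the bundles of type $i$ and zero on the other bundles. On the spine,

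$$h_1=-(1,1,0,1,1),\qquad h_2=-(1,2,2,2,1).$$

Their Gram matrix is

$$M=4000I+\begin{pmatrix}4&6\\6&14\end{pmatrix}\succeq4000I.$$

Call a vector *symmetric* if it is constant on the edges of each type and has equal entries on $e_j$ and $e_{6-j}$. The projector $\Pi$ commutes with permutations of the paths in a bundle, and with the reflection exchanging $s$ and $t$. The circulations invariant under these maps are spanned by $h_1,h_2$. So $\Pi$ maps symmetric vectors into this span.

In particular, $a=\chi-\Pi\chi=\chi+A_1h_1+A_2h_2$, where $MA=(4,8)^T$. Thus $|A_i|\le0.01$.

For $q=\chi+Q_1h_1+Q_2h_2$, the entries on $e_1,e_2,e_3$ are

$$q_1=1-Q_1-Q_2,\qquad q_2=1-Q_1-2Q_2,\qquad q_3=1-2Q_2.\tag{13}$$

Define

$$S=\frac{(MQ)_1+(MQ)_2}{8000},\qquad\Delta=(MQ)_1-(MQ)_2=3998Q_1-4008Q_2,$$

and consider the region

$$0.2\le S\le0.6,\qquad|\Delta|\le33.\tag{14}$$

In this region the vector $M(Q-S\mathbf 1)=\frac\Delta2(1,-1)^T-S(10,20)^T$ has norm at most $40$, so $|Q_i-S|\le0.01$. The flow $(q+a)/2$ then has both coefficients in $[0.09,0.31]$. By (13), it is positive on every edge.

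Let $q^0$ be the point with $S=0.4$ and $\Delta=0$. Choose $w$ by Lemma 3, applied to $u$ and $(q^0+a)/2$. We prove by induction that every iterate $x$ is symmetric and that

$$q:=q^0-\tfrac2\gamma\Pi(x-u)\tag{15}$$

lies in the region (14). This holds at $x=u$. Whenever it holds, Lemma 3 gives $y^*(x)=(q+a)/2$, so $q$ is the gradient used by **IG**.

*Step 2: consequences for the tolls.* By (14) and (15),

$$|h_i^T(x-u)|=\tfrac\gamma2\big|(M(Q-Q^0))_i\big|\le\tfrac\gamma2(800+16.5)\le c/m.$$

Since $h_i^Tu\ge(2\ell-8)c/m$, we get $h_i^Tx\ge\ell c/m$. If $\tau_i$ denotes the toll on an edge of type $i$, then

$$h_i^Tx=2\ell\tau_i-\sum_{j=1}^5|h_i(e_j)|\,x_{e_j}.$$

Therefore $\tau_i\ge c/(2m)$, and the total toll on the spine is at most $2\ell\tau_2$. The budget gives $\ell\tau_i\le c/(2k)$, and an $s$–$t$ path uses at most two bundles. So every path has total toll at most $2c/k$. By Lemma 2 and $\sqrt m\le90k$,

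$$G(x)\le2c/k\le6G^*/k\le540\,G^*/\sqrt m.$$

*Step 3: the induction step.* For a scalar $\lambda$, define $p$ to equal $Q_i/k-\lambda$ on the edges of type $i$, and

$$p_j=\max\{q_j-\lambda,\,-x_{e_j}/\beta\}\qquad\text{on }e_j.$$

For $0\le\lambda\le1/k$, (13) gives $|p_j|\le|q_j-\lambda|\le1$. At $\lambda=0$ we have $\mathbf 1^Tp\ge2\ell(Q_1+Q_2)-5>0$. At $\lambda=1/k$ we have $\mathbf 1^Tp\le2\ell(Q_1+Q_2-2)+5<0$. Choose $\lambda\in(0,1/k)$ with $\mathbf 1^Tp=0$.

The bundle tolls in $x+\beta p$ remain positive, because $\beta/k<c/(2m)$. Hence $x+\beta p=[x+\beta(q-\lambda\mathbf 1)]_+$ is the next iterate, and it is symmetric.

By (15), $q^+=q-\omega\Pi p$, where now $\omega=2\beta/\gamma\in(0,3/2]$. Taking inner products with $h_1\pm h_2$ and using $\mathbf 1^Tp=0$, we find

$$\Delta^+=(1-\omega)\Delta-\omega\,(2Q_1+8Q_2+2p_2+2p_3),$$

$$S^+=S+\frac\omega{8000}\Big[\big(4+\tfrac2k\big)p_1+\big(6+\tfrac2k\big)p_2+\big(2+\tfrac1k\big)p_3\Big].$$

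The first equation gives $|\Delta^+|\le33|1-\omega|+11\omega\le33$. The second gives $|S^+-S|<0.01$.

If $S\ge0.55$, all entries in (13) are negative, so every $p_j\le0$ and $S^+\le S$. If $S\le0.25$, all entries in (13) are at least $0.22>\lambda$, so every $p_j>0$ and $S^+>S$. Thus (14) is preserved. □

**Remark 2.** *The loss comes entirely from the implicit term. If $\Pi_\Phi y$ is deleted from (3), the exact method becomes projected gradient ascent on the smooth concave function $W$, which is Nesterov's smoothing of $C$ [11]. By (2), its limiting gain is at least $G^*-\eta$.*

### 3.2. Local minimizers

**Theorem 4** (Tightness of Theorem 2)**.** *For every $\gamma>0$, there are instances with a local minimizer $x$ of $F$ as follows.*

*(a) For every $n\ge2$, an uncapacitated series-parallel instance with $G(x)\le\frac n{2n-1}G^*$.*

*(b) For every $k\ge1$, an uncapacitated instance with $m=102k+3$ and $G(x)\le7G^*/k$.*

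*(c) For every $\alpha\in(0,1)$, a capacitated instance on a fixed graph with 105 edges and $G(x)\le14\alpha G^*$.*

*Proof.* In each case we give $x$ and $y$ satisfying the hypothesis of Lemma 3(2), and we bound $G(x)$ by Lemma 2.

(a) Put $2n^2$ parallel edges in series with $n$ parallel edges. The electrical flow is uniform on each block. Mark $2n-1$ edges of the first block, and give each of them toll $c/(2n-1)$ and flow $\frac1{2n}+\frac1{4n^2}$. Spread the remaining flow $\frac1{4n^2}$ evenly over the unmarked edges of that block, and use the uniform flow on the second block.

Then $q=2y-a$ equals $1/n$ on the marked edges and on the second block, and is nonpositive elsewhere. So $x$ is a local minimizer, and $G(x)\le c/(2n-1)$. Uniform tolls on the second block gain $c/n$.

(b) Take nodes $s=v_0,\dots,v_{2k+1}=t$, connected by:

- *forward edges* $v_{2i}\to v_{2i+1}$ for $0\le i\le k$, with the first and last doubled;
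- *backward edges* $v_{2i}\to v_{2i-1}$ for $1\le i\le k$;
- *rails* from $v_j$ to $v_{j+2}$ for $0\le j<2k$, each made of five disjoint paths of ten edges.

The network is acyclic. Every $s$–$t$ path passes from the even nodes to the odd nodes exactly once, through a forward or a backward edge.

The electrical flow is $1/3$ on forward edges, $-1/3$ on backward edges, and $1/15$ on rail edges. Indeed, these values form a signed unit flow, and they are the increments of the potential that equals $j/3$ at $v_j$ and is linear along the rails.

Fix $0<\alpha<1/k$. Route $\alpha$ through each backward edge and $(1-k\alpha)/(k+3)$ through each forward edge, splitting evenly within each rail. The resulting flow $y$ is positive on every edge. It is at most $1/4$ on forward edges and at most $1/5$ on rail edges.

Hence $q=2y-a$ equals $\frac13+2\alpha$ on backward edges and is at most $\frac13$ elsewhere. Placing toll $c/k$ on each backward edge therefore gives a local minimizer with $G(x)\le c/k$. Only seven edges leave $s$, so $G^*\ge c/7$.

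(c) Use the same construction with $k=1$, and lower the capacity of the backward edge to $2\alpha$. Lemma 3 still applies and $G^*\ge c/7$ still holds, but now $G(x)\le2\alpha c$. □

## 4. CONCLUSION

As the regularization vanishes, the implicit gradient method started from uniform tolls has approximation ratio $\Theta(\sqrt m)$ for budgeted toll setting. This improves on the ratio $\Theta(m)$ of its starting point, although its local minimizers can be arbitrarily poor. On uncapacitated series-parallel networks, stationarity alone gives the sharp factor 2.

Theorem 1 concerns the best iterate, and it is informative only when $\gamma D^2<G^*/(20\sqrt m)$. It therefore need not cover the value $\gamma=1$ used in the experiments of [1]. The sharp constant in front of $\sqrt m$, and the ratio for entropic or barrier regularization, remain open.
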